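# A Random Mapping View of Graph Coupling: What ccPCA Computes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the graph coupling model of dimension reduction, SNE, t-SNE and LargeVis attach to the data a latent random graph in which every point selects one neighbor. The ccPCA initialization is built on the expected projector onto the connected components of this graph, a matrix that has so far been accessed only by simulation. We identify this matrix. For spread-out affinities, reversible or not, we give a deterministic equivalent in terms of a quadratic vector equation, with an error bound that does not depend on the sample size. For a Gaussian kernel on a manifold of dimension $d\ge3$, and over a wide range of bandwidths, it reduces to $(I+L/\mu)^{-1}$. Here $L$ is the unnormalized graph Laplacian and $\mu=\zeta(d/2)-1$, whatever the manifold and the density. Hence ccPCA is asymptotically PCA after graph Tikhonov smoothing. The components themselves are not clusters: even nearest neighbors share one with vanishing probability.

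## 1 Introduction

Neighbor embedding methods such as t-SNE [12] are standard tools for dimension reduction. They reproduce neighborhoods well, but the large-scale layout of their output depends heavily on the initialization [10]. Recent theory has addressed the probabilistic meaning of their losses [15, 17] and the continuum limit of the t-SNE loss [6].

Van Assel, Espinasse, Chiquet and Picard [17] recover these losses as cross-entropies between posterior laws of latent graphs. Their model carries no information on the positions of the connected components (CCs) of the latent graph. To restore this information they introduce *ccPCA*, which replaces each point by the mean of its CC, averages over the posterior, and runs PCA. They regard the law of the CCs as intractable and use Monte Carlo. We ask what this procedure computes.

Under the prior used for SNE, t-SNE and LargeVis, the posterior graph is a random mapping. The components of random mappings are well understood when all images have the same law [1, 7], a case with no geometry. For random $k$-out subgraphs of general graphs, the results we know of concern connectivity, long cycles and the number of edges between components [8, 9].

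The closest work concerns a different random graph. Building on Avena and Gaudillière [2], Pilavcı, Amblard, Barthelmé and Tremblay [14] show that averaging over the trees of a random spanning forest with root weight $\mu$ is an unbiased estimator of Tikhonov smoothing. There, $\mu$ is an input, and the identity rests on the exact solvability of the forest. The posterior graph has no roots and no such parameter. To our knowledge, its mean projector has not been determined.

**Outline.** The rationale is that following edges from a point produces a random walk which stops when it first revisits a node. When each point has many potential neighbors, this acts as a small killing rate. The walks started from other points act as a second, self-consistent killing rate. We make both statements quantitative. Our contributions are as follows.

- We give a deterministic equivalent for the Laplace functional of a CC and for the mean projector, without assuming reversibility (Theorem 1).
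- We characterize when this equivalent is the resolvent of the killed walk (Proposition 1).
- For manifold data, we show that ccPCA performs Tikhonov smoothing and compute the parameter (Theorem 2). This locates the bandwidth at which ccPCA departs from PCA (Corollary 1).

## 2 The Posterior Graph as a Random Mapping

Products and functions of vectors are taken entrywise. For a vector $v$ and a set $B\subset[n]$, we write $v(B)=\sum_{i\in B}v_i$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell^1$ norm of a row.

### 2.1 Mean Projector onto the Laplacian Null Space

Let $X\in\mathbb R^{n\times p}$ be the data, and let $P$ be a row-stochastic $n\times n$ matrix with zero diagonal. In [17], $P_{ij}=K_{ij}/K_{i+}$, where $K$ is the kernel matrix with its diagonal removed and $K_{i+}=\sum_jK_{ij}$.

Under the unit out-degree prior, the limit posterior of [17, Proposition 1] has edges $i\to F(i)$, where the $F(i)$ are independent and $\mathbb P(F(i)=j)=P_{ij}$. Let $\mathcal C_i$ be the CC of $i$, ignoring orientations. The orthogonal projector onto the Laplacian null space of this graph has expectation $M$, where

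$$M_{ij}=\mathbb E\left[\frac{\mathbb 1_{j\in\mathcal C_i}}{|\mathcal C_i|}\right].$$

Up to Monte Carlo error, ccPCA is the PCA of $MX$.

### 2.2 Spread-Out Affinities

Let $h_m=\max_{i,j}(P^m)_{ij}$. This sequence is nonincreasing.

**Definition 1.** Let $A\ge1$, $\beta>0$, $\kappa\in\mathbb R^n$, and let $\ell\ge2$ be an integer. The pair $(P,\kappa)$ is *$(A,\ell,\beta)$-spread-out* if:

- **(S1)** $P^\top\nu=\nu$ for some $\nu\in[1,A]^n$;
- **(S2)** $\sum_{m=1}^\ell h_m\le A/\ell$ and $\sum_{m=1}^\ell m\,h_m\le\beta$;
- **(S3)** for all $i$, $\ \frac1{A\ell}\le\kappa_i\le\frac A\ell$ and $\big|\kappa_i-\sum_{m=1}^\ell(P^m)_{ii}\big|\le\frac\beta\ell$.

Here $\kappa_i$ is the rate at which the walk closes loops at $i$, and $\ell$ is the typical time needed to close one. Condition (S1) excludes hubs. The small parameter is $\beta$, which controls the chance that two walks of length $\ell$ meet.

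## 3 A Deterministic Equivalent for the Mean Projector

### 3.1 General Affinities

For $V\in\mathbb R_+^n$, define

$$G^V=\big(I-P+\operatorname{diag}(\kappa+V)\big)^{-1}.$$

For $y\in\mathbb R^n_+$, let $u(y)$ be the nonnegative solution of

$$\Psi(u):=(I-P^\top)u+\kappa u+\tfrac12u^2=y. \tag{1}$$

It exists and is unique by Lemma 1. Writing $G_s=G^{u(s\mathbf 1)}$, we set

$$M^\star=\int_0^\infty G_s\operatorname{diag}(G_s\kappa)\,G_s^\top\,ds. \tag{2}$$

This matrix is symmetric and stochastic, as is $M$.

**Theorem 1.** *Let $(P,\kappa)$ be $(A,\ell,\beta)$-spread-out. There is a constant $C$, depending only on $A$, such that:*

1. *for all $i$, $s\ge0$ and $f\in[1,2]^n$, $\ \big|\mathbb E\,e^{-sf(\mathcal C_i)}-(G^{u(sf)}\kappa)_i\big|\le C\beta^{1/20}$;*
2. *$\|M-M^\star\|_\infty\le C\beta^{1/20}$;*
3. *for all $i\ne j$, $\ \mathbb P(j\in\mathcal C_i)\le C\beta$.*

The proof is in Appendix A.1. Item 2 controls every row of $M$ in total variation. We have not optimized the exponent.

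**Remark 1.** Equation (1) is a discrete version of the semilinear equation of a superprocess [11]. Item 1 and Lemma 1 show that $|\mathcal C_i|/\ell^2$ is tight in $(0,\infty)$ as $\beta\to0$ with $A$ fixed. If $P$ is doubly stochastic and $\kappa$ is constant, then $u(s\mathbf 1)=\sqrt{\kappa^2+2s}-\kappa$ and $G_s\kappa=(1+2s/\kappa^2)^{-1/2}$. In this case $\kappa^2|\mathcal C_i|$ converges in law to $\chi_1^2$.

### 3.2 Retrieving Tikhonov Smoothing

Although (1) has no explicit solution in general, the integral (2) can sometimes be evaluated. Let $L=\operatorname{diag}(K_{i+})-K$.

**Proposition 1.** *In the setting of Theorem 1, $M^\star=G^0\operatorname{diag}(\kappa)$ if and only if $\operatorname{diag}(\kappa)^{-1}P$ is symmetric. In particular, if $P_{ij}=K_{ij}/K_{i+}$ with $K$ symmetric, and $\kappa_i=\mu/K_{i+}$, then*

$$M^\star=(I+L/\mu)^{-1}.$$

The proof is in Appendix A.2. The condition asks that the rate of closing loops be inversely proportional to the degree. As we now show, Gaussian kernels have this property asymptotically, whatever the sampling density.

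## 4 ccPCA on Manifold Data

### 4.1 A Universal Regularization Parameter

Let $\mathcal X\subset\mathbb R^p$ be a smooth compact submanifold without boundary, of dimension $d\ge2$ and possibly disconnected. Let $X_1,X_2,\dots$ be i.i.d. with a positive Lipschitz density $\rho$ on $\mathcal X$. For a bandwidth $\sigma=\sigma_n$, put $K_{ij}=\exp(-|X_i-X_j|^2/2\sigma^2)$ for $i\ne j$. With $\zeta$ the Riemann zeta function, define

$$N=n(2\pi\sigma^2)^{d/2},\qquad \mu=\begin{cases}\zeta(d/2)-1&\text{if }d\ge3,\\ \log N&\text{if }d=2,\end{cases}\qquad \ell=\lceil N/\mu\rceil .$$

Thus $N$ is the order of the number of effective neighbors of a point.

**Theorem 2.** *Assume that $N/\log n\to\infty$ and $\ell^2/n\to0$. If $d=2$, assume also that $N\ge n^{c}$ for some $c>0$. Let $\kappa_i=\mu/K_{i+}$. Then, almost surely, $(P,\kappa)$ is $(A,\ell,\beta_n)$-spread-out for large $n$, with $A$ fixed and $\beta_n\to0$. Consequently,*

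$$\big\|M-(I+L/\mu)^{-1}\big\|_\infty\longrightarrow0\qquad\text{almost surely.}$$

The proof is in Appendix A.3. The matrix to which ccPCA applies PCA is therefore, up to a uniformly vanishing error,

$$\operatorname*{arg\,min}_{Y\in\mathbb R^{n\times p}}\ \mu\|Y-X\|_F^2+\operatorname{tr}(Y^\top LY).$$

The constant $\zeta(d/2)-1=\sum_{m\ge2}m^{-d/2}$ has one term for each possible cycle length. For instance, $\mu=\pi^2/6-1$ when $d=4$.

Let $\Pi$ be the projector that averages the sample over each connected component of $\mathcal X$.

**Corollary 1.** *Under the assumptions of Theorem 2, almost surely:*

1. *if $\ell\sigma^2\to0$, then $\frac1n\|MX-X\|_F^2\to0$;*
2. *if $\ell\sigma^2\to\infty$, then $\frac1n\|MX-\Pi X\|_F^2\to0$.*

The proof is in Appendix A.4. The transition occurs at $N\asymp n^{2/(d+2)}$ for $d\ge3$ and at $N\asymp\sqrt{n\log n}$ for $d=2$. Both lie inside the range of Theorem 2.

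### 4.2 Interpretations

**Components and Clusters.** In [17, Appendix B.2], the CCs are identified with the clusters found by t-SNE. This identification fails in our regime. By item 3 of Theorem 1, $\mathcal C_i$ contains on average a fraction at most $1/|B|+C\beta$ of any prescribed set $B$. A cluster is shared among many interpenetrating CCs, and it emerges only after averaging over the posterior.

**Global Structure.** Below the transition, ccPCA and PCA have asymptotically the same input. Above it, ccPCA removes the variability within each component of $\mathcal X$ and keeps the means. This is the behavior intended in [17], and Corollary 1 gives the bandwidth it requires.

**Remark 2.** The forest of [2, 14] has mean projector exactly $(I+L/\mu)^{-1}$, but its partition differs from ours even asymptotically. Its expected number of trees is $\operatorname{tr}(I+L/\mu)^{-1}\ge\sum_i\kappa_i/(1+\kappa_i)$. In the posterior graph, node $i$ lies on a cycle with probability $(1+o(1))\kappa_i$, by the proof of Lemma 4, and every CC has at least two such nodes. The expected number of CCs is thus at most $(\frac12+o(1))\sum_i\kappa_i$.

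## 5 Conclusion and Perspectives

The mean projector onto the CCs of a spread-out posterior graph is governed by one quadratic equation. For Gaussian kernels on manifolds it is a Laplacian resolvent, so the Monte Carlo step of ccPCA can asymptotically be replaced by a linear solve.

Theorem 2 concerns a common bandwidth. Theorem 1 allows the non-reversible affinities produced by perplexity calibration, but we have not verified (S1)–(S3) for them on random samples. Curves and bounded perplexities are also not covered, and our error bound is too weak to certify accuracy at the perplexities used in practice. Extending the analysis to these cases is a natural next step.

## A Proofs

### A.1 Proof of Theorem 1

Constants $C,c>0$ depend only on $A$. For vectors, $\|\cdot\|$ is the sup norm. For matrices, $\|Z\|=\max(\|Z\|_\infty,\|Z^\top\|_\infty)$, and $|Z|_{\max}$ is the largest absolute entry. The notation $O(\cdot)$ refers to $\|\cdot\|$.

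#### The quadratic equation

By the Neumann series, $G^V$ is entrywise nonnegative and nonincreasing in $V$. Condition (S1) gives $\|P^m\|\le A$. Hence

$$\|G^V\|\le \frac{A}{\min_i(\kappa_i+V_i)}\le C\ell,\qquad G^V(\kappa+V)=\mathbf 1. \tag{3}$$

**Lemma 1.** *Equation (1) has a unique nonnegative solution, which is nondecreasing in $y$. The map $\phi(y)=G^{u(y)}\kappa$ takes values in $[0,1]^n$. Its Jacobian is $-J(y)$, where*

$$J(y)=G^{u(y)}\operatorname{diag}(\phi(y))\,(G^{u(y)})^\top$$

*is entrywise nonnegative and nonincreasing in $y$. Moreover,*

$$1-\phi_i(s\mathbf 1)\le Cs\ell^2,\qquad \phi_i(s\mathbf 1)\le C(s\ell^2)^{-1/2}. \tag{4}$$

*Proof.* The solution of $\dot u=(G^u)^\top y$ started at $0$ is nonnegative, exists for all times by (3), and satisfies $\Psi(u)=y$ at time $1$. For $u,u'\ge0$,

$$u-u'=\big(G^{(u+u')/2}\big)^\top\big(\Psi(u)-\Psi(u')\big). \tag{5}$$

This gives uniqueness, monotonicity, and the Jacobian $(G^{u(y)})^\top$ of $u$. Differentiating the matrix inverse gives $J$.

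By (3), $\mathbf 1-\phi=G^uu\ge0$. By (5), $\|u(s\mathbf 1)\|\le Cs\ell$. This proves the first bound in (4).

The second bound is trivial unless $s\ell^2\ge1$. In that case $a=\sqrt s/(2A^2)$ satisfies $\Psi(a\nu)\le\sqrt s/(2\ell)+s/8\le s$. Hence $u(s\mathbf 1)\ge a\nu$ by (5), and $\|G_s\|\le C/\sqrt s$ by (3). ∎

In particular, $M^\star=\int_0^\infty J(s\mathbf 1)\,ds$ has row sums $\phi_i(0)=1$. The theorem is therefore trivial if $\beta>1/(2A)$, and we assume $\beta\le1/(2A)$. Then (S2), (S3) and the monotonicity of $h_m$ give

$$\sum_{m=1}^\ell(P^m)_{ii}\ge\frac1{2A\ell},\qquad \frac1\ell\le2A\beta,\qquad h_\ell\le\frac{2\beta}{\ell^2}. \tag{6}$$

#### Self-avoiding paths

A *path* is a sequence $\gamma=(\gamma_0,\dots,\gamma_m)$ of distinct nodes, with $m\ge0$. We also view it as a set. Its weight $P(\gamma)=\prod_kP_{\gamma_k\gamma_{k+1}}$ is the probability that $F$ follows it.

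Let $(g_m)_{ij}$ be the total weight of the paths of length $m$ from $i$ to $j$, and let $g=\sum_mg_m$. If $O_i=\{i,F(i),F(F(i)),\dots\}$ is the orbit of $i$, then $g_{ij}=\mathbb P(j\in O_i)$. Put $H=g+g^\top-2I$, which is symmetric with zero diagonal, and $H(B)=\sum_{a,b\in B}H_{ab}$.

**Lemma 2.** *We have $\|g_m\|\le Ce^{-cm/\ell}$ and, for $m\ge1$, $|g_m|_{\max}\le Ch_{m\wedge\ell}\,e^{-cm/\ell}$. Consequently,*

$$\|g\|\le C\ell,\qquad |H|_{\max}\le C/\ell,\qquad |H^2|_{\max}\le C\beta.$$

*Proof.* Let $\xi$ be the Markov chain with matrix $P$, started anywhere, and let $\tau$ be the first time it revisits a node. Let $Z$ count the pairs $(a,b)$ with $0\le a<\ell$, $a<b\le a+\ell$ and $\xi_a=\xi_b$. By (6), $\mathbb EZ\ge1/(2A)$.

No counted pair has $b<\tau$, and at most one has $b=\tau$. By the Markov property at time $a\vee\tau$, the expected number with $b>\tau$, given the past at $\tau$, is at most $\ell\sum_{m=1}^\ell h_m\le A$. Hence

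$$\frac1{2A}\le\mathbb EZ\le(1+A)\,\mathbb P(\tau<2\ell).$$

Iterating over blocks of $2\ell$ steps gives $\|g_m\|_\infty\le Ce^{-cm/\ell}$.

The reversed chain $P^*_{ij}=\nu_jP_{ji}/\nu_i$ has the same return probabilities, and its $m$-step transition probabilities are at most $Ah_m$. Reversing a path changes its weight by a factor at most $A$. The same argument therefore bounds $\|g_m^\top\|_\infty$.

The entrywise bound follows from $g_m\le P^m$ for $m\le\ell$ and $g_m\le g_{m-\ell}P^\ell$ for $m>\ell$. Summing, with (S2) and (6), bounds $\|g\|$ and $|H|_{\max}$. Finally, a product of $g_a$ and $g_b$, each possibly transposed, has entries at most $C|g_{a\vee b}|_{\max}$. Thus $|H^2|_{\max}\le C\sum_{m\ge1}m|g_m|_{\max}\le C\beta$. ∎

**Proof of item 3.** Two nodes lie in the same CC exactly when their orbits meet. In that case $F$ follows two paths, one from each node, which share only their endpoint. For $i\ne j$, this has probability at most $(gg^\top)_{ij}\le(H+H^2)_{ij}\le C\beta$. ∎

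Define $\langle B\rangle=|B|/\ell+H(B)/(\ell\beta)$, and write $\gamma\to v$ when $\gamma$ ends at $v$. Lemma 2 gives

$$\sum_{\gamma\to v}P(\gamma)\langle\gamma\rangle\le C\ell,\qquad \mathbb E\langle O_i\rangle\le C. \tag{7}$$

Indeed, the cardinality terms are controlled by the decay of $\|g_m\|$. For the other terms, splitting a path at two of its nodes gives

$$\sum_{\gamma\to v}P(\gamma)H(\gamma)\le2\sum_{j,a,b}g_{ja}(H_{ab})^2g_{bv}\le C\ell^2\beta,\qquad \mathbb EH(O_i)\le2\sum_{a,b}g_{ia}(H_{ab})^2\le C\ell\beta .$$

#### Poisson approximation for marked orbits

From now on, let

$$t=\beta^{-1/10},\qquad \varepsilon=t^{3/2}\beta^{1/2}=t^{-7/2},\qquad s_1=t/\ell^2 .$$

Note that $t\ge1$ and $t^2\beta\le\varepsilon$.

Fix $f\in[1,2]^n$. Mark each node $j$ at an exponential time of rate $f_j$, independently of everything else. Let $S_s$ be the union of the orbits of the nodes marked by time $s$, and set

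$$Y_s(B)=\mathbb 1_{B\cap S_s=\emptyset},\qquad \eta_s(B)=\mathbb EY_s(B),\qquad (w_s)_v=\mathbb P(v\in S_s).$$

The variable $Y_s(B)$ does not depend on the values of $F$ on $B$.

**Lemma 3.** *For $s\le s_1$ and $B\subset[n]$, we have $\|w_s\|\le Ct/\ell$ and $|\eta_s(B)-e^{-w_s(B)}|\le C\varepsilon\langle B\rangle$.*

We bound a variance by a correlation inequality, an idea used by van den Berg and Kesten [3] for coalescing random walks. The inequality we need is Reimer's [16]. On a finite product probability space, the probability that two events are forced by the values of two disjoint sets of coordinates is at most the product of their probabilities.

*Proof.* Let $\hat B=\{j:O_j\cap B\ne\emptyset\}$. Then $\eta_s(B)=\mathbb Ee^{-sf(\hat B)}$, so $-\dot\eta_s(B)=\mathbb E[f(\hat B)Y_s(B)]$.

A node $j$ lies in $\hat B$ exactly when $F$ follows a path $\gamma$ from $j$ whose last node, and no other, lies in $B$. This path is unique. When $F$ follows it, $Y_s(B)=Y_s(B\cup\gamma)$, and the latter variable is independent of the values of $F$ on $\gamma$. Therefore, summing over such paths,

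$$-\dot\eta_s(B)=\sum_\gamma f_{\gamma_0}P(\gamma)\,\mathbb E[Y_s(B)Y_s(\gamma)].$$

Set $\Lambda_s(v)=\sum_{\gamma\to v}f_{\gamma_0}P(\gamma)Y_s(\gamma)$. Taking $B=\{v\}$ gives

$$(\dot w_s)_v=\mathbb E\Lambda_s(v)=\sum_{\gamma\to v}f_{\gamma_0}P(\gamma)\,\eta_s(\gamma)\in[0,C\ell], \tag{8}$$

which proves the first claim. For general $B$, the paths that end in $B$ and contain another node of $B$ have total weight at most $C\ell H(B)$. Thus

$$-\dot\eta_s(B)=\sum_{v\in B}\mathbb E[Y_s(B)\Lambda_s(v)]+O(\ell H(B)). \tag{9}$$

We now bound the variance of $\Lambda_s(v)$. Suppose that $S_s$ meets both $B$ and $B'$, but that no single marked orbit meets both. Then $F$ follows a path from a marked node to $B$ and a path from a marked node to $B'$. These paths are disjoint, since otherwise the first orbit would meet both sets. Apply Reimer's inequality to the coordinates $F(j)$ and the indicators that $j$ is marked by time $s$. We obtain

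$$
\begin{aligned}
\operatorname{Cov}(Y_s(B),Y_s(B'))&\le\mathbb P(\text{some marked orbit meets }B\text{ and }B')\\
&\le\sum_jsf_j\sum_{a\in B,\,b\in B'}(g_{ja}g_{ab}+g_{jb}g_{ba})\le Cs\ell\sum_{a\in B,\,b\in B'}(I+H)_{ab}.
\end{aligned}
$$

The paths that end at $v$ and contain $a$ have total weight at most $C\ell g_{av}$. By Lemma 2 and (6),

$$\operatorname{Var}\Lambda_s(v)\le Cs\ell^3\big((I+H)^3\big)_{vv}\le Cs\ell^3(1+\beta+\ell\beta)\le Ct\beta\ell^2 .$$

So (9) yields

$$|\dot\eta_s(B)+\dot w_s(B)\eta_s(B)|\le C|B|\,\ell\sqrt{t\beta}+C\ell H(B).$$

Since $\dot w_s\ge0$, variation of constants bounds $|\eta_s(B)-e^{-w_s(B)}|$ by $s_1$ times the right-hand side. This is at most $C\varepsilon\langle B\rangle$. ∎

#### Self-avoidance as killing

Let $g^V_{ij}$ be the sum of $P(\gamma)e^{-V(\gamma)}$ over the paths from $i$ to $j$. The next proof uses the first inclusion-exclusion step of the lace expansion [4].

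**Lemma 4.** *If $V\ge0$ and $V=O(t/\ell)$, then $\|g^V-G^V\|\le C\varepsilon\ell$.*

*Proof.* Let $\tilde\kappa_i=\sum_\omega P(\omega)e^{-V(\omega\setminus\{i\})}$, the sum being over simple directed cycles through $i$. We compare $\tilde\kappa_i$ with $\sum_{m=1}^\ell(P^m)_{ii}$.

- Cycles longer than $\ell$ contribute at most $\sum_{m\ge\ell}|g_m|_{\max}\le C\beta/\ell$.
- A non-simple closed walk is obtained by inserting a loop into a shorter, nontrivial closed walk. Those of length at most $\ell$ therefore have weight at most $\big(\sum_{m=1}^\ell mh_m\big)\big(\sum_{m=1}^\ell h_m\big)\le A\beta/\ell$.
- Dropping the exponential factor on cycles of length at most $\ell$ costs at most $\|V\|\beta$.

With (S3), this gives $\tilde\kappa=\kappa+O(t\beta/\ell)$.

Now split $(Pg^V)_{ij}=\sum_kP_{ik}g^V_{kj}$ according to whether the path from $k$ contains $i$. The paths that avoid $i$ contribute $e^{V_i}g^V_{ij}-\delta_{ij}$. The other terms correspond to pairs made of a simple cycle through $i$ and a path from $i$ to $j$, sharing only $i$. They contribute $\tilde\kappa_ig^V_{ij}-\Xi_{ij}$, where $\Xi_{ij}$ is the weight of the pairs that share some other node $a$. Hence

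$$\big(\operatorname{diag}(e^V+\tilde\kappa)-P\big)g^V=I+\Xi,\qquad 0\le\Xi_{ij}\le\sum_a(H_{ia})^3g_{aj}.$$

By Lemma 2, $\|\Xi\|\le|H|_{\max}|H^2|_{\max}\|g\|\le C\beta$. By (6), $V$ is bounded and $e^V=\mathbf 1+V+O(t^2\beta/\ell)$. Since $\|g^V\|\le C\ell$, we get $(G^V)^{-1}g^V=I+O(t^2\beta)$. We conclude with (3). ∎

#### Proof of item 1

Let $s\le s_1$. Combining (8), Lemma 3, (7) and Lemma 4,

$$\dot w_s=(g^{w_s})^\top f+O(\varepsilon\ell)=(G^{w_s})^\top f+O(\varepsilon\ell).$$

Put $z_s=\int_0^s(G^{w_r})^\top f\,dr\ge0$. Then $\|z_s-w_s\|\le Ct\varepsilon/\ell$, and

$$\frac d{ds}\Psi(z_s)=f+(z_s-w_s)\dot z_s=f+O(t\varepsilon).$$

Integrating, and using (5) and (3), we obtain

$$\|w_s-u(sf)\|\le Ct^2\varepsilon/\ell. \tag{10}$$

Write $\Phi_i(y)=\mathbb Ee^{-y(\mathcal C_i)}$. The set $\mathcal C_i$ contains no marked node exactly when $O_i\cap S_s=\emptyset$. The event $\{O_i=B\}$ depends only on the values of $F$ on $B$, so it is independent of $Y_s(B)$. Hence, by Lemma 3 and (7),

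$$\Phi_i(sf)=\mathbb E\,\eta_s(O_i)=\mathbb Ee^{-w_s(O_i)}+O(\varepsilon).$$

Telescoping the product along the orbit, then using Lemma 4 and (3), gives

$$\mathbb Ee^{-w_s(O_i)}=1-\big(g^{w_s}(e^{w_s}-\mathbf 1)\big)_i=1-(G^{w_s}w_s)_i+O(t\varepsilon)=(G^{w_s}\kappa)_i+O(t\varepsilon).$$

The resolvent identity reads $G^w\kappa-G^u\kappa=G^w\operatorname{diag}(u-w)G^u\kappa$. With (10), it yields

$$\|\Phi(sf)-\phi(sf)\|\le Ct^2\varepsilon=Ct^{-3/2}\qquad\text{for }s\le s_1. \tag{11}$$

For $s>s_1$, both $\Phi(sf)$ and $\phi(sf)$ are at most their values at $s_1\mathbf 1$. These are $O(t^{-1/2})$ by (4) and (11). Since $t^{-1/2}=\beta^{1/20}$, item 1 follows. ∎

#### Proof of item 2

Let $\psi\in[0,1]^n$, $\theta=t^{-1/2}$ and $s_0=1/(t\ell^2)$. Since $x\ge1-e^{-x}$,

$$(M\psi)_i=\int_0^\infty\mathbb E\big[\psi(\mathcal C_i)e^{-s|\mathcal C_i|}\big]ds\ \ge\ \int_{s_0}^{s_1}\frac{\Phi_i(s\mathbf 1)-\Phi_i(s\mathbf 1+s\theta\psi)}{s\theta}\,ds.$$

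By (11), replacing $\Phi$ with $\phi$ costs at most $Ct^{-1}\log(t^2)\le C\theta$. By the monotonicity of $J$, the new integrand is at least $\big(J((1+\theta)s\mathbf 1)\psi\big)_i$. After a change of variables, and using $\psi\le\mathbf 1$ on the omitted ranges of $s$, its integral is at least

$$\frac1{1+\theta}\Big[(M^\star\psi)_i-\big(1-\phi_i(2s_0\mathbf 1)\big)-\phi_i(s_1\mathbf 1)\Big].$$

By (4), we conclude that $(M\psi)_i\ge(M^\star\psi)_i-C\theta$. Take $\psi$ to be the indicator of $\{j:M^\star_{ij}>M_{ij}\}$. Both rows sum to one, so $\sum_j|M_{ij}-M^\star_{ij}|\le2C\theta$. ∎

### A.2 Proof of Proposition 1

Let $\Delta=\operatorname{diag}(\kappa)$. If $M^\star=G^0\Delta$, then $G^0\Delta$ is symmetric. So is its inverse $I+\Delta^{-1}(I-P)$, and hence so is $\Delta^{-1}P$.

Conversely, if $\Delta^{-1}P$ is symmetric, then $G_s\Delta=\Delta G_s^\top$ for all $s$. With $u_s=u(s\mathbf 1)$, we have $\dot u_s=G_s^\top\mathbf 1$, so $G_s\kappa=\Delta\dot u_s$. The integrand in (2) is therefore

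$$G_s\operatorname{diag}(\dot u_s)\,\Delta G_s^\top=G_s\operatorname{diag}(\dot u_s)\,G_s\Delta=-\frac d{ds}G_s\Delta .$$

The proof of Lemma 1 shows that $G_s\to0$, so $M^\star=G^0\Delta$. When $\kappa_i=\mu/K_{i+}$, we have $\Delta^{-1}(I-P)=L/\mu$. ∎

### A.3 Proof of Theorem 2

Constants now depend on $\mathcal X$ and $\rho$. Write $D_i=K_{i+}$, and let $\xi$ be the chain with matrix $P$. The assumptions imply $N=o(\sqrt n\log n)$, so $\sigma$ tends to zero at least as fast as a power of $n$.

We use standard properties of the geodesic balls $\mathbb B(x,r)$ for $r\le2r_0$, with $r_0$ small and fixed. Their volume is of order $r^d$, and they satisfy the Poincaré inequality with constant $Cr^2$. By *$r$-cells* we mean the Voronoi cells of a maximal $r$-separated subset of $\mathcal X$.

#### Sampling estimates

Choose $\delta_n\to0$ with $N\delta_n^d/\log n\to\infty$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely every $\delta_n\sigma$-cell $Q$ contains $(1+o(1))\,n\int_Q\rho$ sample points, uniformly in $Q$. We work on this event.

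Balls of radius $r\in[\sigma/2,r_0]$ then contain $\asymp nr^d$ points. Moreover, if $x_n\to x$ in $\mathcal X$, the measure $N^{-1}\sum_j\delta_{(X_j-x_n)/\sigma}$ converges to $\rho(x)(2\pi)^{-d/2}$ times Lebesgue measure on the tangent space $T_x\mathcal X$. This convergence holds against continuous functions with Gaussian decay, since a ball of radius $k\ge1$ has mass at most $Ck^d$. By compactness,

$$D_i=(1+o(1))\,N\rho(X_i)\qquad\text{uniformly in }i.$$

Thus (S1) holds with $\nu_i=D_i/\min_jD_j$, and $h_1\le C/N$.

The rescaled step $(X_{\xi_1}-X_{\xi_0})/\sigma$ has uniformly bounded fourth moments. When its starting point tends to $x$, it converges in law to a standard Gaussian vector $Z$ on $T_x\mathcal X$. For fixed $m\ge2$, it follows that, uniformly in $i$,

$$D_i(P^m)_{ii}=\mathbb E_i\Big[K_{\xi_{m-1},i}\,\frac{D_i}{D_{\xi_{m-1}}}\Big]\longrightarrow\mathbb E\,e^{-(m-1)|Z|^2/2}=m^{-d/2}. \tag{12}$$

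The removed diagonal of $K$ affects only an event of probability at most $h_1$.

#### A discrete Poincaré inequality

Let $\mathcal E(f)=f^\top Lf/N$. We identify a cell $Q$ with the set of sample indices it contains, and write $f_Q=f(Q)/|Q|$. We claim that, for $\sigma\le r\le r_0$, the $r$-cells satisfy

$$\sum_if_i^2-\sum_Q\frac{f(Q)^2}{|Q|}=\sum_Q\sum_{i\in Q}(f_i-f_Q)^2\le C\frac{r^2}{\sigma^2}\,\mathcal E(f). \tag{13}$$

We use kernel interpolation, in the spirit of [5]. Let $\chi_i(x)$ be proportional to $(1-\operatorname{dist}(x,X_i)/\sigma)_+$, normalized so that $\sum_i\chi_i=1$. Then $\chi_i\le C/N$, $|\nabla\chi_i|\le C/(N\sigma)$ almost everywhere, and $\int\chi_i\ge c/n$. Put

$$\tilde f=\sum_if_i\chi_i,\qquad \Gamma(x)=N^{-2}\sum_{X_i,X_j\in\mathbb B(x,\sigma)}(f_i-f_j)^2 .$$

We have $\sum_i\chi_i(f_i-\tilde f)^2=\frac12\sum_{i,j}\chi_i\chi_j(f_i-f_j)^2$ and $\nabla\tilde f=\sum_{i,j}(f_i-f_j)\chi_j\nabla\chi_i$. Also, $K_{ij}\ge e^{-2}$ for distinct points of one ball $\mathbb B(x,\sigma)$. Therefore

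$$\sum_i\chi_i(f_i-\tilde f)^2+\sigma^2|\nabla\tilde f|^2\le C\,\Gamma,\qquad n\int\Gamma\le C\,\mathcal E(f).$$

For a cell $Q$ with center $z$, let $a$ be the mean of $\tilde f$ on $\mathbb B(z,2r)$. The Poincaré inequality on this ball gives

$$\sum_{i\in Q}(f_i-f_Q)^2\le Cn\int_{\mathbb B(z,2r)}\sum_i\chi_i(f_i-a)^2\le C\frac{r^2}{\sigma^2}\,n\int_{\mathbb B(z,2r)}\Gamma.$$

These balls have bounded overlap, which proves (13). The same argument proves (13) with $r=1$ when the cells are replaced by the connected components of $\mathcal X$.

#### Transition probabilities

We follow Nash's method [13]. Fix $j$, and put $f^{(m)}_i=(P^m)_{ij}$, so that $\sum_if^{(m)}_i\le C$. By reversibility,

$$a_m:=(P^{2m})_{jj}=\sum_i\frac{D_i}{D_j}\big(f_i^{(m)}\big)^2 .$$

The Gaussian kernel matrix $K+I$ is positive semidefinite, so the spectrum of $P$ lies in $[-C/N,1]$. By the spectral theorem, $a_m$ is nonincreasing and convex in $m$, and

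$$\mathcal E(f^{(m)})\le C(a_m-a_{m+1})\le C\,a_{\lfloor m/2\rfloor}/m. \tag{14}$$

Apply (13) to $f^{(2m)}$ with $r=\sigma\sqrt{\delta m}$, where $1\le\delta m\le r_0^2/\sigma^2$. Each cell contains at least $cN(\delta m)^{d/2}$ points, so

$$a_{2m}\le C\delta\,a_m+CN^{-1}(\delta m)^{-d/2}.$$

Fix $\delta$ with $C\delta\le2^{-d/2-1}$. Starting from $a_m\le h_1\le C/N$, induction over dyadic $m$ gives $a_m\le CN^{-1}m^{-d/2}$ for $1\le m\le c\sigma^{-2}$. By Cauchy–Schwarz, $h_{2m}\le C\max_j(P^{2m})_{jj}$. Since $h_m$ is nonincreasing, we obtain

$$h_m\le C\big(N^{-1}m^{-d/2}+n^{-1}\big)\qquad\text{for all }m\ge1. \tag{15}$$

Hence (S2) holds with $\beta\to0$:

$$\sum_{m=1}^\ell h_m\le C\Big(\frac\mu N+\frac\ell n\Big)\le\frac C\ell,\qquad \sum_{m=1}^\ell mh_m\le\frac CN\sum_{m=1}^\ell m^{1-d/2}+\frac{C\ell^2}n\longrightarrow0 .$$

As $\kappa_i=\mu/D_i\asymp1/\ell$, condition (S3) with $\beta\to0$ reduces to

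$$D_j\sum_{m=1}^\ell(P^m)_{jj}=(1+o(1))\,\mu\qquad\text{uniformly in }j. \tag{16}$$

For $d\ge3$, this follows from (12), because by (15) the terms with $m>m_0$ contribute at most $Cm_0^{1-d/2}+CN\ell/n$.

#### The case $d=2$

Fix $\alpha\in(0,1)$. We claim that $2mD_ja_m\to1$ along any sequences $j=j_n$ and $m=m_n\to\infty$ with $m\le N^\alpha$. We may assume that $X_j\to x$. Note that $m\sigma^2\to0$, so (15) gives $h_m\le C/(Nm)$.

Given $X_i$, the vector $\sum_kK_{ik}(X_k-X_i)/\sigma$ is a sum of bounded i.i.d. terms with total variance $O(N)$. Its mean is $O(N\sigma)$, because the leading term is odd in normal coordinates and $\rho$ is Lipschitz. By Bernstein's inequality, almost surely the mean of a rescaled step is, uniformly in its starting point,

$$O\big(\sigma+\sqrt{\log n/N}\big)=o(m^{-1/2}).$$

By Doob's inequality, with probability tending to one the walk from $j$ stays within $o(1)$ of $x$ up to time $m$. The martingale central limit theorem then shows that $(X_{\xi_m}-X_j)/(\sigma\sqrt m)$ converges to a standard Gaussian vector on $T_x\mathcal X$. Let $\varphi$ be its density.

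For fixed $\delta>0$, apply (13) and (14) to $f=f^{(m)}$ with $r=\delta\sigma\sqrt m$:

$$\sum_if_i^2=\sum_Q\frac{f(Q)^2}{|Q|}+O\Big(\frac{\delta^2}{Nm}\Big).$$

Fix a large $b$. The cells farther than $b\sigma\sqrt m$ from $X_j$ contribute at most $\frac{C}{Nm}\mathbb P_j(|X_{\xi_m}-X_j|>b\sigma\sqrt m)$ to either sum, and to $a_m$. On the remaining cells, $D_i/D_j\to1$, so $f(Q)=(1+o(1))\mathbb P_j(\xi_m\in Q)$.

There are boundedly many of these cells. Along a subsequence, after centering at $X_j$ and rescaling by $\sigma\sqrt m$, they converge to convex polygons $Q'$ of diameter at most $2\delta$. Moreover $|Q|=(1+o(1))\,n\rho(x)\sigma^2m\operatorname{area}(Q')$. Over these cells,

$$n\rho(x)\sigma^2m\sum_Q\frac{f(Q)^2}{|Q|}\longrightarrow\sum_{Q'}\frac{\big(\int_{Q'}\varphi\big)^2}{\operatorname{area}(Q')}.$$

As $\delta\to0$ and $b\to\infty$, the right-hand side tends to $\int\varphi^2=1/(4\pi)$. Since $D_j\sim2\pi n\sigma^2\rho(x)$, the claim follows.

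For odd powers, the bound on the spectrum gives $a_{m+1}-2(C/N)^{2m+1}\le(P^{2m+1})_{jj}\le a_m$. Hence the terms $m\le N^\alpha$ in (16) sum to $(\alpha+o(1))\log N$. By (15), the others sum to at most $\big(C(1-\alpha)+o(1)\big)\log N$. Letting $\alpha\to1$ proves (16).

In all dimensions $d\ge2$, the pair $(P,\kappa)$ is thus spread-out with $A$ fixed and $\beta\to0$. Theorem 1 and Proposition 1 complete the proof. ∎

### A.4 Proof of Corollary 1

Let $R=(I+L/\mu)^{-1}$. Since $\mathcal X$ is bounded, Theorem 2 allows us to replace $MX$ by $RX$. As $(I-R)^2\preceq L/\mu$,

$$\|X-RX\|_F^2\le\operatorname{tr}(X^\top LX)/\mu\le Cn\,\ell\sigma^2,$$

which proves item 1.

For item 2, apply (13), for the connected components of $\mathcal X$, to each column of $RX$. Since $RLR\preceq\mu I$,

$$\|RX-\Pi RX\|_F^2\le\frac{C}{N\sigma^2}\operatorname{tr}(X^\top RLRX)\le\frac{Cn}{\ell\sigma^2}.$$

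Finally, $\Pi-\Pi R=\Pi LR/\mu$. Only edges between distinct components of $\mathcal X$ contribute to $\Pi L$, so its spectral norm is at most $2ne^{-c/\sigma^2}$, which tends to zero. ∎
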